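# Dynamic Potential Games with Unequal Discount Factors: A Complexity Dichotomy for Battery-Limited Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium of a dynamic potential game can be found by solving one optimal control problem. This reduction is formulated for players with a common discount factor, and we ask what remains when their factors differ. We study open-loop games in which users spend private batteries over finitely many slots and interact through a smooth concave stage potential with time-varying gains. If the potential has the substitutes property, an ε-equilibrium can be computed for arbitrary discount factors in time polynomial in the input size, the peak received power and 1/ε. It can also be computed in time quasi-polynomial in the input size and log(1/ε). For every other potential with negative definite Hessian, and any positive reward for stored energy, the problem is PPAD-complete for every fixed pair of distinct rational discount factors, with ε given in binary. The single-antenna multiple access game is on the tractable side, although it can lose even its ordinal potential. The same game with two receive antennas is on the hard side.

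## I. Introduction

Devices that share a channel seldom value time in the same way. A sensor reporting an alarm needs throughput now, while a device uploading a log can wait. A dynamic game expresses this difference through the players' discount factors.

Zazo, Valcarcel Macua, Sánchez-Fernández and Zazo [1] studied constrained *dynamic potential games* (DPG), whose equilibria are found from a single multivariate optimal control problem (MOCP). In their uplink example, users spend finite batteries and the MOCP is a concave program. They give all players the same discount factor and present this as a simplification. We ask whether it is only that: *for which stage potentials do the equilibria of this battery game remain tractable when the users differ in patience?*

Later work on DPG, such as [2], [3], gives conditions under which a potential exists. The water-filling games of [4], [5] have users who weight the channel states in the same way. Unequal patience has been studied in repeated games [6] and in welfare maximization [7]. For the present question, we know of no earlier bound beyond the general one, membership in the class PPAD [8], [9].

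The main theoretical contribution of this paper is a classification of the smooth stage potentials with negative definite Hessian. The dividing line is the *substitutes* property, which says that charging one user more never reduces another user's demand. When it holds, equilibria come from a monotone fixed point problem and can be approximated to high accuracy in quasi-polynomial time. When it fails and stored energy is rewarded, any two distinct rational discount factors, however close, turn the concave program into a PPAD-complete problem.

Monotone price adjustment under substitutes is classical [10], [11], and our high-accuracy bounds use recent fixed point algorithms [12], [13]. Two earlier results are close in spirit to the converse. Gul and Stacchetti [14] showed that substitutes form a maximal domain for the existence of equilibria with indivisible goods. Chen, Paparas and Yannakakis [15] proved PPAD-hardness for non-monotone exchange markets. In our setting an equilibrium always exists, all users share each stage potential, and the only departure from convex optimization is a second discount factor. The proof shows that a patient and an impatient user can together act as a one-way amplifier.

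The second contribution places concrete models in this classification. For the constant channels of [1], the single-antenna game has a unique equilibrium sequence of total received powers, and it is solvable to high accuracy in polynomial time. With fading it stays on the tractable side, but best responses can cycle. With fading, a positive battery reward and a second antenna, it is PPAD-complete.

**Outline:** Sec. II defines the game, and Sec. III collects the tools. Sec. IV proves the classification. Secs. V and VI treat the applications, and Sec. VII concludes.

## II. Problem Setting

Let $\Pi:\mathbb R_+^d\to\mathbb R$ be the *stage potential*. There are $Q\ge2$ users. User $i$ has a discount factor $\beta_i\in(0,1)$, a battery $B_i>0$ and a power cap $P_i>0$.

Each slot $t=0,\dots,T-1$ lists at most $d$ users. It gives each of them a different *position* in $\{1,\dots,d\}$ and a gain $g^i_t>0$. A listed user chooses a power $u^i_t$. The vector $v_t$ has entry $g^i_tu^i_t$ in that user's position and zero in the vacant positions. Unlisted users are silent, as is everyone from time $T$ on. User $i$ solves

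$$
\mathcal G:\quad
\begin{aligned}
\max_{u^i}\ &\sum_{t\ge0}\beta_i^t\big(\Pi(v_t)+\alpha x^i_t+\Theta^i(u^{-i}_t,t)\big)\\
\text{s.t. }\ &x^i_{t+1}=x^i_t-u^i_t\ge0,\quad x^i_0=B_i,\quad 0\le u^i_t\le P_i .
\end{aligned}
$$

Here $\alpha\ge0$ rewards stored energy, and $\Theta^i$ is a bounded term that user $i$ does not control. The utilities have the separable form of [1, Lemma 3]. Up to terms independent of $u^i$, the objective is

$$
J_i(u)=\sum_{t<T}\beta_i^t\big(\Pi(v_t)-c_iu^i_t\big),\qquad c_i=\frac{\alpha\beta_i}{1-\beta_i}. \tag{1}
$$

**Definition 1.** A feasible profile is an *ε-Nash equilibrium* (ε-NE) if no user can increase $J_i$ by more than ε by changing its own power sequence. An NE is a 0-NE.

**Assumption 1.** $\Pi$ is concave and twice continuously differentiable on the closed orthant, with $\|\nabla\Pi(0)\|\le K$ and $\|\nabla^2\Pi\|\le K$. At rational points, $\Pi$ and $\nabla\Pi$ can be evaluated in time polynomial in the length of the point and the number of bits required.

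**Assumption 2.** $H(v)=-\nabla^2\Pi(v)$ is positive definite for every $v\in\mathbb R_+^d$.

Assumption 1 holds throughout, so an NE exists [16]. Assumption 2 is used only where stated.

All data are rational and $0<\varepsilon<1$. We write $\ell$ for the input length, counting $T$, $d$ and $K$ in unary. The peak received power is $S=\max\{1,\max_{i,t}g^i_tP_i\}$.

If every $\beta_i$ equals $\beta$, then $\sum_t\beta^t(\Pi(v_t)-\sum_ic_iu^i_t)$ is a concave exact potential. Maximizing it is the MOCP of [1], and the ellipsoid method gives an ε-NE in time polynomial in $\ell$ and $\log(1/\varepsilon)$.

## III. Overview of Substitutes and Fixed Point Problems

We use the dual description of substitutes (see [17]).

**Definition 2.** $\Pi$ *has substitutes* if, for every $a\in\mathbb R_+^d$, the function $V_a(p)=\max_{0\le v\le a}\{\Pi(v)-p^\top v\}$ is submodular on $\mathbb R^d_+$.

The property survives quadratic regularization.

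**Lemma 1.** Let $\Pi$ have substitutes and let $r_1,\dots,r_d>0$. Let $v(p)$ maximize $\Pi(v)-p^\top v-\sum_kr_kv_k^2/2$ over $0\le v\le a$. If $0\le p\le p'$, then
$$v_k(p')\ge v_k(p)-(p_k'-p_k)/r_k .$$

*Proof.* By the minimax theorem, the optimal value is
$$W(p)=\min_{q\ge0}\Big\{V_a(q)+\sum_k\frac{(q_k-p_k)^2}{2r_k}\Big\}.$$
The expression in braces is submodular in $(p,q)$, so $W$ is submodular [18]. Since $\nabla W=-v$, raising $p_l$ cannot lower $v_k$ for $l\ne k$. When only $p_k$ changes, the optimality conditions give $r_k(\Delta v_k)^2\le-\Delta p_k\Delta v_k$. Hence $|\Delta v_k|\le|\Delta p_k|/r_k$. ∎

There is also a second-order test. Write $H_A$ for the principal submatrix of $H$ indexed by $A$.

**Lemma 2.** Under Assumption 2, $\Pi$ lacks substitutes if and only if some $v\ge0$, with support $A$, satisfies
$$
\partial_j\Pi(v)>0\ \ \forall j\in A,\qquad \big(H_A(v)^{-1}\big)_{kl}>0\ \text{ for some }k\ne l\text{ in }A. \tag{2}
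$$

*Proof.* The maximizer $v(p)$ in Definition 2 is unique and Lipschitz, and $\nabla V_a=-v$. Given (2), take $a$ large on $A$ and zero elsewhere. Near $p_A=\nabla_A\Pi(v)$ the maximizer has Jacobian $-H_A^{-1}$, so $V_a$ is not submodular.

Conversely, suppose $V_a$ is not submodular. Then, on a segment of positive prices along which only $p_l$ increases, some $v_k$ with $k\neq l$ has negative derivative on a set of positive measure. Discard the points where $v$ is not differentiable. Partition the rest according to the face of the box whose relative interior contains $v(p)$, and choose a point that is not isolated in its class.

Let $I$ index the coordinates strictly between their bounds at that point. Differentiating along the class gives $v_j'=0$ for $j\notin I$ and $H_Iv_I'=-(e_l)_I$. Hence $k,l\in I$ and $(H_I^{-1})_{kl}>0$. On the support $A\supseteq I$ we have $\partial_j\Pi\ge p_j>0$.

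Finally, $H_I^{-1}$ is a Schur complement in $H_A^{-1}$. Eliminating an index from a positive definite matrix with nonpositive off-diagonal entries keeps those entries nonpositive. So $H_A^{-1}$ has a positive off-diagonal entry. ∎

We use three results from the literature.

**Lemma 3** ([12, Theorem 1]). A fixed point of an order-preserving self-map of $\{0,\dots,N\}^Q$ can be found deterministically with $(\log N)^{O(\log^2Q)}$ evaluations and bit operations.

**Lemma 4** ([13]). Let $F:[0,1]^Q\to[0,1]^Q$ be nonexpansive in $\|\cdot\|_1$ and computable to any number of bits in polynomial time. A point with $\|F(z)-z\|_1\le r$ can be found in time polynomial in the input length, $Q$ and $\log(1/r)$.

A *Pure-Circuit* instance asks for an assignment of values in $\{0,1,\bot\}$ to nodes, subject to the following gates.

- A NOT gate (one input) or NOR gate (two inputs) must output 1 if all inputs are 0, and 0 if some input is 1.
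- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

**Lemma 5** ([19, Corollary 2.3]). Pure-Circuit is PPAD-complete, even when every node is the output of exactly one gate and the input of exactly one gate.

## IV. Dynamic Potential Games with Unequal Discount Factors

### A. Potentials with substitutes

Once each battery is given a price, every slot becomes a static potential game, whatever the discount factors. It remains to find prices at which the batteries balance.

**Theorem 1.** Let $\Pi$ satisfy Assumption 1 and have substitutes. For any $\alpha\ge0$ and any discount factors, an ε-NE of $\mathcal G$ can be computed deterministically

1. in time polynomial in $\ell$, $S$ and $1/\varepsilon$;
2. in time $(\ell+\log(1/\varepsilon))^{O(\log^2Q)}$.

*Proof.* We first define the demands, then the prices we seek, and finally a monotone map that finds them.

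*First*, put $y^i_t=u^i_t/P_i$, $b_i=B_i/P_i$ and
$$\eta=\frac{\varepsilon}{2T},\qquad \Lambda=\lceil SK(1+dS)\rceil+1,\qquad \xi=\frac{\varepsilon}{4\Lambda}.$$
For $\nu\in[0,\Lambda]^Q$, let $y_t(\nu)$ maximize
$$
\Pi(v_t)-\sum_i\Big[c_iP_iy^i_t+\beta_i^{-t}\Big(\nu_iy^i_t+\frac\eta2(y^i_t)^2\Big)\Big] \tag{3}
$$
over $y^i_t\in[0,1]$ for the listed users. This strongly concave program can be solved to any number of bits in polynomial time.

Let $Y_i(\nu)=\sum_ty^i_t(\nu)$. The derivative of $\Pi(v_t)$ in $y_t^i$ is at most $\Lambda-1$, so $Y_i=0$ whenever $\nu_i\ge\Lambda-1$. Lemma 1 gives
$$
\nu\le\nu'\ \Longrightarrow\ Y_i(\nu')\ge Y_i(\nu)-\frac T\eta(\nu_i'-\nu_i). \tag{4}
$$

*Second*, call $\nu$ *balanced* if $Y_i(\nu)\le b_i$ and $\nu_i(b_i-Y_i(\nu))\le\varepsilon/2$ for all $i$. The profile $y(\nu)$ is then feasible. Compare it in (3) with a feasible deviation of user $i$, multiply by $\beta_i^t$ and sum over $t$. The gain from the deviation is at most
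$$\nu_i(b_i-Y_i)+\eta T/2\le3\varepsilon/4 .$$
A lower approximation of $y(\nu)$ with polynomially many bits is therefore an ε-NE.

*Third*, let $N=\lceil\Lambda T/(\xi\eta)\rceil$ and $\rho=\xi/(QN+1)$. For $z\in\{0,\dots,N\}^Q$, compute deterministically a rational $\tilde Y_i(z)$ such that
$$0\le \tilde Y_i(z)-Y_i(\Lambda z/N)-\rho\|z\|_1\le\rho .$$
Then $Y_i\le\tilde Y_i\le Y_i+\xi$. The term $\rho\|z\|_1$ absorbs the rounding error, so (4) gives
$$
z\le z'\ \Longrightarrow\ \tilde Y_i(z')\ge\tilde Y_i(z)-\xi(z_i'-z_i). \tag{5}
$$

Define $F_i(z)$ to be $z_i+1$ if $\tilde Y_i(z)>b_i$, to be $z_i-1$ if $\tilde Y_i(z)<b_i-\xi$, and to be $z_i$ otherwise. Truncate the result to $\{0,\dots,N\}$.

To see that $F$ preserves order, let $z\le z'$. If $z_i'=z_i$, then (5) gives $F_i(z)\le F_i(z')$. If $z_i'=z_i+1$, then (5) excludes an increase at $z$ together with a decrease at $z'$. If $z_i'\ge z_i+2$, the inequality is automatic.

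At a fixed point, either $\tilde Y_i\le b_i$ or $z_i=N$, and both imply $Y_i\le b_i$. Also, either $z_i=0$ or $b_i-Y_i\le2\xi$. Hence $\Lambda z/N$ is balanced. Iterating $F$ from $0$ reaches a fixed point within $QN$ rounds, which proves part 1. Lemma 3 proves part 2. ∎

### B. Potentials without substitutes

**Theorem 2.** Fix a potential $\Pi$ that satisfies Assumptions 1–2 and lacks substitutes, and fix a rational $\alpha>0$.

1. For any fixed rationals $0<\beta_-<\beta_+<1$, computing an ε-NE of $\mathcal G$, with ε given in binary, is PPAD-complete even when every $\beta_i\in\{\beta_-,\beta_+\}$.
2. There are constants $\varepsilon_0,S_0>0$ such that computing an $\varepsilon_0$-NE is PPAD-complete for games with $S\le S_0$ and two discount factors that are part of the input.

Under Assumption 2 and for $\alpha>0$, the substitutes property is thus necessary for Theorem 1.1 unless PPAD has polynomial-time algorithms. It is necessary for Theorem 1.2 unless PPAD has quasi-polynomial ones.

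*Proof.* For membership, move each user's plan by the gradient $m^i$ of $J_i$ in that plan, and project onto its feasible set. The resulting map has an exponentially bounded Lipschitz constant and is computable to any precision in polynomial time. Finding a point that it moves by at most $r$ is in PPAD [8], [9]. By concavity and the projection inequality, user $i$ can gain at most $r(\|m^i\|+D_i)$ there, where $D_i$ is the diameter of its feasible set.

The hardness proof has five steps. We build a game around a *nominal profile* and derive first-order conditions. We then show that every approximate equilibrium is close to the nominal profile, compute how a gate transmits deviations, and read off a solution of the circuit.

**Step 1: construction.** Take an instance as in Lemma 5. Replace each PURIFY gate by a NOT gate followed by an *inverting* PURIFY gate. The latter has at least one output in $\{0,1\}$, and both outputs negate the input when it lies in $\{0,1\}$. Let $n$ be the resulting number of gates.

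Since $\alpha>0$, we may measure energy by $y^i_t=c_iu^i_t$ and gain by $\gamma^i_t=g^i_t/c_i$. Batteries and caps are given in these units below. Let $q_t=\nabla\Pi(v_t)$, and let $q^i_t,v^i_t$ be the entries in the position of user $i$. Its marginal utility is
$$
m^i_t=\partial J_i/\partial y^i_t=\beta_i^t(\gamma^i_tq^i_t-1). \tag{6}
$$

Take a point $v^*$ satisfying (2). The condition is open for a given support, so we may take $v^*$ rational. Rename $k,l$ as $1,2$, and leave the positions outside $A$ vacant from now on. Rescale the first argument of $\Pi$, which only rescales gains, so that $\partial_1\Pi(v^*)=1$.

Since $(H^{-1})_{12}\ne0$ at $v^*$, some $j\neq 1$ has $H_{1j}(v^*)\ne0$. Choose a closed ball $U$ around $v^*$ such that:

- the entries of $v$ and $\nabla\Pi(v)$ are positive on $U$, and $H_{1j}\neq0$ on $U$;
- every matrix in the convex hull of $H(U)$ is positive definite, and its inverse has a positive $(1,2)$ entry.

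Let $U'$ be the concentric ball of half the radius. For some constant $s_0>0$ and all $r,s\in[0,s_0]$, the ball $U'$ contains a point $v(r,s)$ with
$$v_1=v_1^*-r,\qquad \partial_1\Pi=1+s .$$
It is found by bisection in coordinate $j$.

Below, $C$ and the constants in $O(\cdot)$ depend only on $\Pi$ and on a positive lower bound for $\beta_-$. The symbol $\diamond$ stands for a number in $[1/C,C]$, possibly different at each occurrence. Step 5 specifies one such constant $C_0\ge1$. Let $L\ge2n$ be the least integer with
$$
R:=(\beta_+/\beta_-)^L\ge200\,C_0^4\,\beta_+^{-3n}. \tag{7}
$$
For a sufficiently large integer constant $C_1$, put
$$T=3n+2L,\quad \omega=\beta_-^T,\quad \mu=s_0\omega,\quad \delta=\omega^3/C_1,\quad \varepsilon=\delta^{10}.$$
Note that $R\le1/\omega$.

Every node has a threshold $\theta$. It equals $\theta_{\rm hi}=R\delta/(4C_0)$, except that one output of each inverting PURIFY gate has $\theta_{\rm lo}=R\delta/(16C_0^3)$. Thus $\delta\le\theta\le\mu/2$.

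Give the gates distinct base times $\tau\in\{0,3,\dots,3n-3\}$. A gate has one *terminal slot* in $\{\tau,\tau+1,\tau+2\}$ for each input and each output, and one *late slot* at time $\tau+2L$. The other slots are empty. Bars denote nominal values, and late slots have $\bar v_t=v^*$. There are three kinds of users.

- **Node users.** Each node has a user with factor $\beta_+$, cap $v_1^*$ and battery $2v_1^*-\delta$. It has position 1 and gain 1 in two slots: the slot $t_{\rm out}$ where the node is an output, and the slot $t_{\rm in}$ where it is an input. The nominal points of these slots are $v(0,\mu\beta_+^{-t_{\rm out}}-\theta)$ and $v(\delta,\mu\beta_+^{-t_{\rm in}})$. The nominal plan exhausts the battery, and
$$
\bar m_{\rm out}=\mu-\beta_+^{t_{\rm out}}\theta,\qquad \bar m_{\rm in}=\mu. \tag{8}
$$

- **Relays.** Each gate has an impatient relay, with factor $\beta_-$, in position 2 of its input slots and position 1 of its late slot. It also has a patient relay, with factor $\beta_+$, in position 2 of its output slots and of its late slot. A relay has gains
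$$\gamma^i_t=(1+\beta_i^{\tau+L-t})/\bar q^i_t ,$$
so its nominal marginal utility is $\beta_i^{\tau+L}$ in all its slots. These gains are $\diamond$ in terminal slots and $\diamond\,\beta_i^{-L}$ in the late slot. Its battery is $\sum_t\bar v^i_t/\gamma^i_t$, and its cap is twice its battery.

- **Fillers.** Every remaining position in $A$ of a terminal or late slot has its own user, with factor $\beta_+$ and gain $1/\bar q^i_t$. Its nominal marginal utility is 0. Its battery and cap are twice its nominal energy.

These parameters are computable to any number of bits in polynomial time. We round them to polynomially many bits, rounding batteries and caps down. The utilities have exponentially bounded Lipschitz constants, so an ε-NE of the rounded game is a 2ε-NE of the exact game. Fix such a profile, and let $\Delta$ denote its deviation from the nominal one.

**Step 2: first-order conditions.** Each user has at most three slots. Its feasible set has diameter at most $C$, and the Hessian of $J_i$ in its own plan has norm at most $C/\omega$. Consider moving a fraction $\sqrt\varepsilon$ of the way toward any feasible plan $y'$. This gives
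$$
\langle m^i,y'-y^i\rangle\le C\sqrt\varepsilon/\omega\le\delta^4. \tag{9}
$$

**Step 3: localization.** The nominal plan of a relay or filler maximizes $\langle\bar m^i,\cdot\rangle$ over its feasible set. Combining this with (9) for $y'=\bar y^i$ gives
$$
\sum_t\beta_i^t\,\Delta q^i_t\,\Delta v^i_t\ge-\delta^4. \tag{10}
$$

We claim that a node user satisfies, in each of its slots,
$$
\Delta q^i_t\,\Delta v^i_t\ge-C\delta. \tag{11}
$$
The cap gives $\Delta v^i_t\le\delta$. Also $|\Delta q^i_t|\le C$, because $v_t$ is bounded in terminal slots. This proves (11) when $\Delta v^i_t\ge-2\delta$. Otherwise the user can feasibly add $|\Delta v^i_t|/2$ to this slot. Since $\bar q^i_t\ge1$, (6) and (9) give $\Delta q^i_t|\Delta v^i_t|\le2\delta^4/\omega$, and (11) follows again.

Now fix a gate. Give its late slot weight $w_t=1$, its input slots weight $\beta_-^{t-\tau-2L}$, and its output slots weight $\beta_+^{t-\tau-2L}$. The weights lie in $[1,1/\omega]$, and on the slots of either relay they are proportional to $\beta_i^t$. Adding suitable multiples of (10) and (11) yields
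$$\sum_tw_t\langle\Delta q_t,\Delta v_t\rangle\ge-C\delta/\omega .$$
Since $\Pi$ is concave, strongly concave on $U$, and $\bar v_t\in U'$, every slot satisfies
$$-\langle\Delta q_t,\Delta v_t\rangle\ge\min\{\|\Delta v_t\|^2,1\}/C .$$
Therefore
$$\|\Delta v_t\|+\|\Delta q_t\|\le C\sqrt{\delta/\omega}=C\omega/\sqrt{C_1}.$$

For large $C_1$, every terminal or late slot then has $v_t\in U$. Relays and node users have marginal utilities at least $\omega/C$, and they spend at least $\omega/C$ in each of their slots. Fillers can move by $1/C$ in either direction. By (9), the following quantities are at most $C\delta^4/\omega$:

- the unspent energy of a relay or node user;
- the difference between a relay's marginal utilities in two of its slots;
- $|\Delta q^i_t|$ for a filler.

Write $\approx$ for equality up to $C\delta^4/\omega^2$. Such an error stays below $\delta^2$ after multiplication by $CR$. In particular, the deviations $z=\Delta v_1$ of a node user satisfy
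$$
-\delta^2\le z_{\rm in}\le\delta,\qquad -\delta^2\le z_{\rm in}+z_{\rm out}\le0. \tag{12}
$$

**Step 4: amplification.** In each slot, $\Delta q_t=-H_t\Delta v_t$ for some $H_t$ in the convex hull of $H(U)$. The fillers have $\Delta q\approx0$, so
$$(\Delta v_1,\Delta v_2)^\top\approx-M_t(\Delta q_1,\Delta q_2)^\top,$$
where $M_t$ is the leading $2\times2$ block of $H_t^{-1}$. All entries of $M_t$, and its determinant, are $\diamond$. In a terminal slot we solve for $\Delta q_1$ and $\Delta v_2$:
$$
\Delta q_1\approx-\diamond z-\diamond\,\Delta q_2,\qquad \Delta v_2\approx\diamond z-\diamond\,\Delta q_2. \tag{13}
$$

Write the deviations of the two relays' marginal utilities in the late slot as $\beta_-^\tau\varphi$ and $\beta_+^\tau\psi$. By (6), $\Delta q_2\approx\diamond\varphi$ in the input slots and $\Delta q_2\approx\diamond\psi$ in the output slots.

Write the late gains as $\kappa_-\beta_-^{-L}$ and $\kappa_+\beta_+^{-L}$, with $\kappa_\pm=\diamond$. In the late slot,
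$$\Delta q_1=\beta_-^{-L}\varphi/\kappa_-,\qquad\Delta q_2=\beta_+^{-L}\psi/\kappa_+ .$$
Each relay satisfies $\sum_t\Delta v^i_t/\gamma^i_t\approx0$. Substituting the preceding expressions gives
$$
\begin{aligned}
G_{11}\varphi+R^{-1}G_{12}\psi&\approx\textstyle\sum_{\rm inputs}\diamond\, z_{\rm in},\\
R\,G_{12}\varphi+G_{22}\psi&\approx\textstyle\sum_{\rm outputs}\diamond\, z_{\rm out},
\end{aligned} \tag{14}
$$
where $G=DM_{\rm late}D+\operatorname{diag}(\diamond,\diamond)$ and $D=\operatorname{diag}(1/\kappa_-,1/\kappa_+)$.

The entries and determinant of $G$ are $\diamond$. The system (14) has the same determinant as $G$, because $R$ cancels. Solving it and using (12),
$$\varphi=O(\delta),\qquad \psi=-R\sum_{\rm inputs}\diamond\,z_{\rm in}+O(\delta).$$
By (13),
$$
\Delta q_1=\begin{cases}O(\delta)&\text{in an input slot},\\[2pt] R\sum_{\rm inputs}\diamond\,z_{\rm in}+O(\delta)&\text{in an output slot}.\end{cases} \tag{15}
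$$
The gate thus amplifies by a factor of order $R$ in one direction only.

**Step 5: decoding.** Give a node the value 0 if $z_{\rm in}\le\delta/R$, the value 1 if $z_{\rm in}\ge\delta/2$, and $\bot$ otherwise.

Fix a gate and one of its outputs, and let $X=\sum_{\rm inputs}\max\{z_{\rm in},0\}$. By (8), (12) and (15), the user of that output has $m_{\rm out}-m_{\rm in}=\beta_+^{t_{\rm out}}(\sigma-\theta)$, where
$$\frac{RX}{C_0}-C_0\delta\beta_+^{-3n}\le\sigma\le C_0RX+C_0\delta\beta_+^{-3n}.$$
This defines $C_0$. The definition is not circular, since the constants in (15) do not depend on $L$, on the thresholds, or on $C_1$ once it is large. By (7), $C_0\delta\beta_+^{-3n}\le\theta/10$. We obtain two implications.

- Suppose $RX\ge2C_0\theta$. Then $m_{\rm out}-m_{\rm in}\ge\omega\delta/3$. The user can move energy $-z_{\rm out}$ from $t_{\rm in}$ to $t_{\rm out}$, so (9) and (12) give $z_{\rm in}\le-z_{\rm out}\le\delta^2$. The output is 0.
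- Suppose $RX\le\theta/(2C_0)$. Then $m_{\rm in}-m_{\rm out}\ge\omega\delta/3$. The user can move energy $\delta-z_{\rm in}$ the other way, so $z_{\rm in}\ge\delta-\delta^2$. The output is 1.

If all inputs are 0, then $RX\le2\delta\le\theta_{\rm lo}/(2C_0)$ and every output is 1. If some input is 1, then $RX\ge R\delta/2=2C_0\theta_{\rm hi}$ and every output is 0. Moreover, $2C_0\theta_{\rm lo}=\theta_{\rm hi}/(2C_0)$, so for any $X$ at least one output of an inverting PURIFY gate lies in $\{0,1\}$. The values therefore solve the circuit.

For fixed $\beta_\pm$ we have $L=O(n)$ and $\log(1/\varepsilon)=O(n)$, with constants depending on $\beta_\pm$. The reduction is polynomial, which proves part 1.

For part 2, take $\beta_+=1-1/(4n)$ and $\beta_-=\beta_+^2$. Again $L=O(n)$, and now $\omega$ is bounded below by a positive constant. Hence so is ε, and $S\le C/\omega$ is bounded. ∎

## V. Multiple Access with One Antenna: Tractability without a Potential

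### A. The game and its classification

Take $d=Q$, $\Pi(v)=\ln(1+\sum_kv_k)$ and $\Theta^i=-\ln(1+\sum_{j\ne i}g^j_tu^j_t)$. Then $\Pi+\Theta^i$ is the rate of user $i$ when interference is treated as noise. With constant gains, this is the game of [1, Sec. VII] over $T$ slots. Write $Z_t=1+\sum_ig^i_tu^i_t$.

**Theorem 3.** For any $\alpha\ge0$ and any discount factors, both bounds of Theorem 1 hold for the single-antenna game. If $g^i_t=g^i$ is independent of $t$, then all NE have the same sequence $(Z_t)$, and an ε-NE can be computed in time polynomial in $\ell$ and $\log(1/\varepsilon)$.

*Proof.* *First*, we check the hypotheses of Theorem 1. Assumption 1 holds with $K=d$. In the regularized problem of Lemma 1, $v_k$ is the projection of $(1/Z-p_k)/r_k$ onto $[0,a_k]$, where $Z=1+\sum_kv_k$.

Raising prices cannot raise $Z$, since a larger $Z$ would make no $v_k$ larger. Raising $p_l$ therefore cannot lower $v_k$ for $k\ne l$, so $W$ is submodular. Letting $r\to0$ shows that $\Pi$ has substitutes.

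*Second*, we prove uniqueness for constant gains. At an NE there are multipliers $\lambda_i\ge0$, positive only for exhausted batteries. They satisfy $u^i_t=P_i$ when $g^i/Z_t>c_i+\lambda_i\beta_i^{-t}$, and $u^i_t=0$ under the opposite strict inequality.

Take two NE $u,u'$ and let $E=\{t:Z_t<Z_t'\}$. If $\lambda_i\le\lambda_i'$, then $u^i_t\ge u'^i_t$ on $E$. If $\lambda_i>\lambda_i'$, then $u^i$ exhausts the battery and $u^i_t\le u'^i_t$ outside $E$. In both cases $\sum_{t\in E}(u^i_t-u'^i_t)\ge0$. Summing with weights $g^i$ gives $\sum_{t\in E}(Z_t-Z_t')\ge0$, so $E$ is empty. By symmetry, $Z=Z'$.

*Third*, in the notation of Theorem 1, let $h_i=\eta g^iP_i/(TS)$ and
$$\Phi_i(\nu)=\nu_i+h_i\big(Y_i(\nu)-b_i+\xi\big).$$
By (4), $\Phi$ preserves order. The sum $\sum_ih_iY_i$ is proportional to $\sum_t(Z_t-1)$, so it is nonincreasing in $\nu$. As in the argument of Crandall and Tartar [20],
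$$\|\Phi(\nu)-\Phi(\nu')\|_1\le\sum_i\big(\Phi_i(\nu\vee\nu')-\Phi_i(\nu\wedge\nu')\big)\le\|\nu-\nu'\|_1 .$$

Project $\Phi$ onto $[0,\Lambda]^Q$. Lemma 4 finds a point $\nu$ with residual at most $r$, where $r<\min_i\{1,h_i\xi,\varepsilon/(2b_i)\}$. If $Y_i>b_i$, then $\nu_i<\Lambda-1$ and coordinate $i$ would move by more than $r$. If $Y_i<b_i-2\xi$, the residual bound forces $\nu_i\le r$. Hence $\nu$ is balanced. ∎

### B. A cycle of best responses

The tractability under fading is not explained by a hidden potential. Consider three users with $\alpha>0$, $P_i=B_i$ and $c_iB_i=0.18$. Each is listed in two slots.

| User | $\beta_i$ | Slot a | $gB_i$ in slot a | Slot b | $gB_i$ in slot b |
|---|---|---|---|---|---|
| 1 | 0.99 | 15 | 2 | 0 | 1/2 |
| 2 | 0.5 | 0 | 1/4 | 5 | 1/2 |
| 3 | 0.5 | 5 | 1/4 | 15 | 11 |

Plans a and b spend the whole battery in the slot of that name. Each user's slot a is its cyclic predecessor's slot b. The marginal utility of a fraction of the battery is $\beta_i^t(g^i_tB_i/Z_t-0.18)$.

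If the predecessor plays b, then $gB_i/Z\le1/6$ in slot a and $gB_i/Z\ge2/7$ in slot b. The unique best response is b.

If the predecessor plays a, the least marginal utility in slot a is positive and exceeds the greatest in slot b. For the three users, the inequalities are
$$0.99^{15}(2/3-0.18)>0.32,\qquad0.02>0.32\cdot2^{-5},\qquad0.02>10.82\cdot2^{-10}.$$
The unique best response is a.

Each user thus copies its predecessor. Both aaa and bbb are strict NE, and updates in the order $2,1,3$ give
$$\rm baa\to bba\to aba\to abb\to aab\to bab\to baa .$$
Every step is a strict improvement, so the game has no exact, weighted or ordinal potential.

## VI. Two Antennas and Quadratic Utilities: Hard Cases

Let the receiver have two antennas, and let signals arrive along $h_1=(1,0)^\top$, $h_2=(0,1)^\top$ and $h_3=(1,1)^\top$. The stage potential is
$$\Pi(v)=\ln\det\Big(I+\sum_{k=1}^3v_kh_kh_k^\top\Big).$$
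When interference is treated as noise, the rate in position $k$ is $\Pi(v)-\Pi(v-v_ke_k)$. The game therefore has the form $\mathcal G$.

**Corollary 1.** For any fixed rational $\alpha>0$, both conclusions of Theorem 2 hold for the two-antenna game with time-varying gains and at most three users per slot.

*Proof.* Let $\Sigma=I+\sum_kv_kh_kh_k^\top$. Then $\partial_k\Pi=h_k^\top\Sigma^{-1}h_k>0$ and $H_{kl}=(h_k^\top\Sigma^{-1}h_l)^2$. The matrix $H$ is bounded. It is positive definite because it is the Gram matrix of the linearly independent matrices $\Sigma^{-1/2}h_kh_k^\top\Sigma^{-1/2}$. Finally,
$$H(0)=\begin{pmatrix}1&0&1\\0&1&1\\1&1&4\end{pmatrix},\qquad \big(H(0)^{-1}\big)_{12}=\tfrac12 .$$
So (2) holds at every sufficiently small $v>0$. ∎

For users who discharge storage devices under a quadratic benefit, the classification takes one matrix inversion.

**Corollary 2.** Let $\Pi(v)=b^\top v-\frac12v^\top Hv$, with rational $b>0$ and rational $H\succ0$, and let $\alpha>0$ be rational. If $H^{-1}$ has no positive off-diagonal entry, Theorem 1 applies. Otherwise Theorem 2 applies.

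*Proof.* A positive off-diagonal entry gives (2) at every small $v>0$. If there is none, the Schur complement argument in Lemma 2 excludes (2) on every support. ∎

## VII. Conclusions

In battery-limited DPG, a common discount factor can be the difference between convex optimization and PPAD-completeness. For smooth potentials with negative definite Hessian and a positive battery reward, the substitutes property decides whether this happens. The single-antenna uplink of [1] has that property and remains tractable even where it ceases to be a potential game.

Three cases remain open. We do not know whether the quasi-polynomial bound can be made polynomial, even for one antenna with fading. The hardness proof needs $\alpha>0$, and the boundary may be different at $\alpha=0$. Potentials that lack substitutes and violate Assumption 2 are not classified here.
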